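# Envelope Theorems of All Orders for Inexact Solutions of Multi-Stage Stochastic Programs with Smooth Data

Claude

*Autonomous unpublished manuscript*

We study derivatives of the optimal value of a multi-stage stochastic linear program with respect to $p$ parameters that may enter costs, right-hand sides, and matrices. We assume a finite horizon, bounded decisions, and relatively complete recourse with a uniform margin. The data are smooth functions of the parameters and of independent discrete, uniform, or Gaussian innovations, with derivatives of at most exponential growth. We prove three statements at every parameter outside a set of Hausdorff dimension at most $p-1$. The optimal value has Taylor expansions of all orders. Near-optimal policies can be carried to nearby parameters with an almost Lipschitz change. The envelope formula, evaluated at *any* primal-dual pair with duality gap $\varepsilon$, gives the gradient with error $O(\varepsilon^\alpha)$ for every $\alpha<1/2$, provided that a sufficiently high moment of the multipliers is bounded. Evaluated at nearby parameters, the formula also determines all higher derivatives. No uniqueness, quadratic growth, or non-degeneracy is assumed. Neither the dimension $p-1$ nor the threshold $1/2$ can be improved.

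*Key words:* sensitivity analysis, higher-order derivatives, stochastic dual dynamic programming, semi-algebraic approximation

## 1. Introduction

The owner of a storage plant or a flexible contract needs to know how its value reacts to prices, volatilities, and technical characteristics. If this value $V(\theta)$ is the optimal value of a multi-stage stochastic linear program (MSLP), the natural tool is the envelope formula. One differentiates the Lagrangian with respect to the parameter $\theta$ while holding a primal policy $x$ and a dual policy $\lambda$ fixed. The result $G(\theta,x,\lambda)$ is an expectation and can be sampled.

Terça and Wozabal (2021) develop this approach for parameters that enter all the data of an MSLP and combine it with stochastic dual dynamic programming (SDDP; Pereira and Pinto 1991). Their work leaves two questions open.

The first concerns accuracy. Their formula is derived for exact solutions, whereas a problem with continuous randomness is solved only approximately. Near-optimal policies can be far from optimal ones, so it is unclear whether a small error in the value implies a small error in the derivative.

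The second, raised in their conclusion, concerns second and mixed derivatives such as the gamma of a contract. Here even existence is unclear. When parameters enter the matrices, $V$ is in general neither convex nor concave. With continuous randomness, it is in general not semi-algebraic either.

The literature on first derivatives is extensive. Milgrom and Segal (2002) prove envelope theorems for exact saddle points on general choice sets, valid for almost all parameters. Bonnans et al. (2012) treat MSLPs with parameters in the objective. For finitely supported noise, Guigues et al. (2023) give directional derivatives with respect to all data, and gradients when the solutions are unique. Le Franc et al. (2022) derive a recursion for gradients of convex parametric value functions, also for finitely supported noise. Bolte et al. (2026) show, for finite-dimensional definable problems, that the envelope formula yields a conservative field, and hence the gradient almost everywhere, without uniqueness.

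Error bounds and higher derivatives are usually obtained from stronger hypotheses. Examples are second-order growth (Bonnans and Shapiro 2000) and strong concavity with interior solutions (Santos 1991). If $V$ is convex or concave, Alexandrov's theorem gives second derivatives almost everywhere. A general MSLP has none of these properties.

We answer both questions without such hypotheses. We assume a finite horizon, smooth data driven by discrete, uniform, or Gaussian innovations, bounded decisions, and recourse with a uniform margin; see (A1)–(A3) in Section 3.2. Then, for every $\theta_0\in\mathbb R^p$ in the parameter domain outside a set of Hausdorff dimension at most $p-1$, there is a $C^\infty$ function $U$ such that
$$
|V(\theta)-U(\theta)|\le C|\theta-\theta_0|^k,
$$
$$
|G(\theta,x,\lambda)-\nabla U(\theta)|\le C\,(1+\|\lambda\|_q)\left(\operatorname{gap}(\theta,x,\lambda)^\alpha+|\theta-\theta_0|^k\right).
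$$
These inequalities hold for all $\theta$ near $\theta_0$ and all pairs $(x,\lambda)$. The integer $k$, the exponent $q\in(1,\infty]$, and $0<\alpha<\frac12(1-1/q)$ are arbitrary. The constant depends on these choices, on $\theta_0$, and on the problem, and is not explicit. Thus Greeks of all orders exist in the sense of Taylor expansions, and the envelope formula recovers them from inexact solutions.

The proof has two ingredients. The first is that the value functions of all stages have semi-algebraic approximations whose complexity grows more slowly than any power of the inverse error. Measuring functions by such approximations, and using this measure to study the regularity of maxima of smooth families, is due to Yomdin (see Yomdin and Comte 2004, Yomdin 2005). We show that the property also survives expectations. Exact integrals of subanalytic functions are described by Cluckers and Miller (2011), but their class is not closed under maximization and so cannot be carried through a Bellman recursion.

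The second ingredient is a stability theorem for the infinite-dimensional set of near-optimal policies. We express instability as the value of a dynamic game and let a worst-case strategy play against its own copy at a neighboring parameter. The use of a worst-case selection is inspired by finite-dimensional arguments of Kurdyka (1998) and Daniilidis and Drusvyatskiy (2017).

Section 2 develops the approximation results. Section 3 proves the stability and envelope theorems and applies them to discretized problems. Section 4 checks the assumptions in two applications and shows where the results are sharp. Section 5 concludes.

## 2. Semi-Algebraic Approximation

This section constructs a class of functions that contains the smooth functions and is preserved by dynamic programming. We write $|\cdot|$ for the Euclidean norm. A box is a product of non-degenerate compact intervals.

A set in $\mathbb R^d$ has *complexity* at most $m$ if membership in it is determined by the signs of at most $m$ real polynomials of degree at most $m$. The coefficients are unrestricted. The complexity of a map is that of its graph. We write $\operatorname{poly}(m)$ for a polynomial bound that depends only on fixed quantities, such as the number of variables.

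We use four standard facts (see Basu et al. 2006 and van den Dries 1998 for the first three).

**(F1)** In a fixed number of variables, a set defined by quantifiers followed by a Boolean combination of at most $m$ sets of complexity at most $m$ has complexity $\operatorname{poly}(m)$. Complexity therefore grows at most polynomially under sums, products, and compositions of two maps, inversion, suprema over some variables, and differentiation of a fixed order $k$. The same holds for the set on which a function is $C^k$ in some or all variables, and for a suitable selection of a set-valued map.

**(F2)** Given at most $m$ subsets of $\mathbb R^{d-1}\times(-1,1)$ of complexity at most $m$, this strip can be partitioned into $\operatorname{poly}(m)$ *cells*, each contained in or disjoint from every given set. Each cell is a *graph* $\{(y,s):y\in A,\ s=a(y)\}$ or a *band* $\{(y,s):y\in A,\ a(y)<s<b(y)\}$ with $a<b$, where $A,a,b$ have complexity $\operatorname{poly}(m)$. This follows from Thom's lemma and (F1) after closing the defining polynomials under $\partial/\partial s$, since only polynomially many sign patterns occur.

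**(F3)** The boundary of a semi-algebraic subset of $\mathbb R^d$ has dimension less than $d$. A semi-algebraic function on an open subset of $\mathbb R^d$ is $C^k$ outside a semi-algebraic set of dimension less than $d$. Such sets are null, and they are finite if $d=1$.

**(F4)** Let $0<r\le1$. The points of a fixed box within distance $r$ of the zero set of a nonzero polynomial of degree at most $m$ have volume at most $\operatorname{poly}(m)\,r$ (Wongkew 1993).

Throughout, $N$ runs through the powers of two, and statements about sequences are meant for large $N$. We usually suppress the index $N$.

- A sequence of numbers is *moderate* if it is $O(N^\eta)$ for every $\eta>0$. It is *negligible* if it is $O(N^{-a})$ for every $a>0$.
- A sequence of sets is *simple* if its complexity is moderate. A sequence of maps is *simple* if its complexity and its supremum norm are moderate.
- A *simple collection* has moderately many members, which are simple with common bounds.
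- A sequence of functions is *almost simple* if its uniform distance from a simple sequence is negligible.

The letters $B$ and $\nu$ denote positive moderate and negligible sequences that may change from line to line. A single function is regarded as a constant sequence, and functions on simple domains are extended by zero when needed. The bounds in the constructions below depend only on the bounds for the input. Each construction can therefore be applied to all members of a simple collection at once.

We repeatedly use a *diagonal argument*. Suppose that, for each fixed $k$ and all large $N$, a construction has size at most $N^{\eta_k}$ and error at most $N^{-a_k}$, where $\eta_k\to0$ and $a_k\to\infty$. Letting $k=k(N)$ tend to infinity slowly enough gives moderate size and negligible error.

**LEMMA 1.** *Let $(g_i)$ be a simple collection of functions on a simple set $S\subseteq\mathbb R^{d-1}\times(-1,1)$. Then $S$ has a simple partition into cells of the following two kinds.*

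1. *Short cells, all of whose fibers over $\mathbb R^{d-1}$ have length at most $\nu$.*
2. *Bands on which, for every $i$,*
$$
\Big|g_i(y,s)-\sum_{l<k}\gamma_{il}(y)\,u^l\Big|\le\nu,\qquad u=\frac{s-a(y)}{b(y)-a(y)}. \tag{1}
$$

*Here $k$ is moderate, and the functions $\gamma_{il}$ of all bands form a simple collection.*

*Proof.* After division by a moderate number, $|g_i|\le1$. Fix $k$ and put $J=k\log_2N$. For each $i$, consider the set where $g_i(y,\cdot)$ is defined and $C^k$ near $s$. Divide it according to which of the ranges
$$
[0,1],\qquad (2^{(j-1)k},2^{jk}]\quad(1\le j\le J),\qquad (2^{Jk},\infty)
$$
contains $|\partial_s^kg_i|$. Apply (F2) to these moderately many sets and to $S$. The graphs are short. By (F3), on each band in $S$ every $g_i$ is $C^k$ in $s$, and $|\partial_s^kg_i|$ stays in one range.

Suppose that $|\partial_s^kg_i|\ge H$ on a fiber of length $\ell$. A $k$-th finite difference of $g_i$ is at most $2^k$ in absolute value. The mean value theorem for finite differences therefore gives $H(\ell/k)^k\le2^k$.

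If the last range occurs for some $i$, all fibers of the band have length at most $2kN^{-k}$, and we declare the band short. Otherwise $\ell^k\sup_s|\partial_s^kg_i|\le(4k)^k$ on every fiber and for every $i$.

In the latter case, cut the band into $\lceil N^{1/\sqrt k}\rceil$ bands of equal width and the graphs between them. On each new band, interpolate $g_i(y,\cdot)$ at $u=1/(k+1),\dots,k/(k+1)$. The interpolation error is at most $(4k)^kN^{-\sqrt k}$. The coefficients are fixed linear combinations of $k$ values of $g_i$, so they are simple for fixed $k$. There are at most $BN^{1/\sqrt k}$ cells, and the diagonal argument completes the proof. □

Lemma 1 turns an integral into a sum of moderately many simple functions. Such a sum can have exponential complexity, as sums of square roots show. We avoid this by approximating all summands by polynomials in the same $d$ auxiliary functions. The next lemma is related to the parametrization theorems of Binyamini and Novikov (2019), and its change of variables comes from the Yomdin–Gromov algebraic lemma (Gromov 1987).

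**LEMMA 2.** *Let $(f_i)$ be a simple collection of functions on $\mathbb R^d$. There are a simple partition of $\mathbb R^d$ into sets $S$, a simple collection of maps $u_S:S\to\mathbb R^d$, and polynomials $P_{S,i}$ of moderate degree such that*
$$
|f_i-P_{S,i}\circ u_S|\le\nu\quad\text{on }S
$$
*for all $S$ and $i$. In particular, $\sum_if_i$ is almost simple.*

*Proof.* We use induction on $d$, the case $d=0$ being trivial. Applying $s\mapsto s/(1+|s|)$ to the last variable and rescaling the functions, we may assume that the domain is $\mathbb R^{d-1}\times(-1,1)$ and that $|f_i|<1$. Add $f_0(y,s)=s$ to the collection.

By (F2) and (F3), there is a simple partition into cells such that, on each band, all $f_i$ are $C^1$ in $s$ and a single index $j$ maximizes $|\partial_sf_i|$. In particular, $|\partial_sf_j|\ge1$. Hence
$$
\chi(y,s)=(y,f_j(y,s))
$$
is injective on the band and maps each fiber onto an interval. All functions $g_i=f_i\circ\chi^{-1}$ are 1-Lipschitz in their last variable. On a graph, let $\chi$ be the identity.

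Apply Lemma 1 to the $g_i$ on the image of each cell. On a short cell, $g_i$ differs by at most $\nu$ from its value at the midpoint of the fiber, which is a simple function of $y$. Pulling back by $\chi$, we obtain a simple partition into sets $S'$ with simple functions $u:S'\to[0,1]$ such that
$$
\Big|f_i(y,s)-\sum_{l<k}\gamma_{S',i,l}(y)\,u(y,s)^l\Big|\le\nu\quad\text{on }S'.
$$
On sets that come from short cells, only the constant term is present and we take $u=0$.

Now apply the induction hypothesis to all the $\gamma_{S',i,l}$. It gives sets $A\subseteq\mathbb R^{d-1}$ and maps $u_A$. On $S=S'\cap(A\times\mathbb R)$, put $u_S=(u_A,u)$ and replace each coefficient by its polynomial approximation. Since $|u|\le1$ and $k$ is moderate, the error stays negligible.

Finally, the function equal to $(\sum_iP_{S,i})\circ u_S$ on each $S$ has moderate complexity by (F1). It differs negligibly from $\sum_if_i$ and is therefore moderately bounded. □

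We call a real random variable *standard* if it is finitely supported, uniform on a bounded interval, or standard normal. Put $R=(\log N)^{2/3}$. For every constant $C$ and every vector $\omega$ of independent standard variables,
$$
e^{CR}\ \text{is moderate},\qquad \mathbb E\big[e^{C|\omega|}\mathbf 1\{\max_i|\omega_i|>R\}\big]\ \text{is negligible}. \tag{2}
$$
The second assertion follows from the Cauchy–Schwarz inequality and the Gaussian tail bound.

**THEOREM 1.**

1. *A sequence of $C^\infty$ functions on boxes of moderate diameter is almost simple if, for each fixed $k$, its $C^k$ norm is moderate.*
2. *The sum and the product of two almost simple functions are almost simple. So is $g\circ\phi$ if $g$ is almost simple and $\phi$ has moderate complexity.*
3. *Let $X$ be a fixed nonempty compact semi-algebraic set, and let $g$ be almost simple on $\mathbb R^d\times X$. Then $\sup_{x\in X}g(y,x)$ is almost simple, and a simple map $y\mapsto x(y)\in X$ attains it up to a uniformly negligible error. The same holds for the infimum.*
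4. *If $g$ is Borel and almost simple on $\mathbb R^d\times\mathbb R$ and $\omega$ is standard, then $\mathbb E\,g(y,\omega)$ is almost simple.*

*Proof.* For part 1, use Taylor polynomials of degree less than $k$ on a grid of mesh at most $N^{-1/\sqrt k}$. In dimension $d$, the complexity is at most $BN^{d/\sqrt k}$ and the error is at most $BN^{-\sqrt k}$. Now apply the diagonal argument. Parts 2 and 3 follow by applying (F1) to simple approximations.

Part 4 follows from part 2 if $\omega$ is finitely supported. Otherwise, restrict the integral to the support of the uniform law, or to $[-R,R]$ in the normal case. By (2), the error is negligible. By parts 1 and 2, the product of $g$ and the density is almost simple. After rescaling, it remains to treat $\int_{-1}^1g(y,s)\,ds$ for simple $g$.

Apply Lemma 1. The short cells contribute a negligible amount in total. Up to a negligible error, each remaining band contributes
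$$
\mathbf 1_A(y)\,(b(y)-a(y))\sum_{l<k}\frac{\gamma_l(y)}{l+1}.
$$
The individual terms form a simple collection, so their sum is almost simple by Lemma 2. □

We finish with three estimates on the parameter space. A sequence of sets is called *thin* if it is simple and has volume $O(N^{-\kappa})$ for some $\kappa>0$. We write
$$
\operatorname{osc}_rg(\theta)=\sup\{|g(\theta')-g(\theta)|:|\theta'-\theta|\le r\}.
$$

**LEMMA 3.** *Let $Q\subset\mathbb R^p$ be a fixed box, and let $g$ be a simple map on $\mathbb R^p$.*

1. *For all $r\in(0,1]$, we have $\int_Q\operatorname{osc}_rg\le Br$, with $B$ independent of $r$.*
2. *For each fixed $k\ge1$, there is a thin $Z\subseteq Q$ such that $g$ is $C^k$ near every point of $Q\setminus Z$, and its derivatives of order at most $k$ are bounded by $N$ on $Q\setminus Z$.*
3. *Let $Z^1,Z^2,\dots\subseteq Q$ be thin, and let $\delta\in(0,1)$. There are thresholds $N_j$ and countably many open balls with radii satisfying $\sum_ir_i^{p-1+\delta}\le\delta$ such that every point outside these balls has distance more than $N^{-1/j}$ from $Z^j_N$, for all $j$ and all $N\ge N_j$.*

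*Proof.* We may assume that $g$ is scalar. If a ball meets both a semi-algebraic set and its complement, it meets the zero set of the product of the nonzero polynomials describing that set.

For part 1, $\operatorname{osc}_rg(\theta)$ is at most the measure of the set of levels $s\in[-B,B]$ for which the closed ball of radius $r$ around $\theta$ meets both $\{g>s\}$ and its complement. Integrate over $Q$ and use Fubini's theorem and (F4).

For part 2, let $B_0\ge1$ be a moderate bound for $|g|$, and put $H=N^{1/(2k)}$. Let $\Omega$ be the open set on which $g$ is $C^k$. For multi-indices $\mu$ of order $|\mu|\le k$, define
$$
\Omega_\mu=\{\theta\in\Omega:|\partial^\mu g(\theta)|\le B_0H^{|\mu|}\},\qquad Z=Q\setminus\bigcap_\mu\Omega_\mu .
$$
The set $Z$ is simple, and $B_0H^k\le N$ for large $N$.

For $|\mu|<k$, let $g_\mu$ equal $\partial^\mu g/(B_0H^{|\mu|})$ on $\Omega_\mu$ and zero elsewhere. This function is simple. Letting $r\to0$ in part 1 and using Fatou's lemma gives $\int_Q|\nabla g_\mu|\le B$. Almost every point of $\Omega_\mu$ is an interior point. By Markov's inequality, $Q\cap\Omega_\mu\setminus\Omega_{\mu+e_i}$ therefore has volume at most $B/H$ for each unit multi-index $e_i$. Since $\Omega_0=\Omega$, these finitely many sets cover $Z$ up to a null set. Thus $Z$ is thin.

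For part 3, fix $j$ and choose $\kappa\in(0,1/j]$ such that $Z^j$ has volume at most $r=N^{-\kappa}$ for large $N$. By the initial observation and (F4), the $r$-neighborhood of $Z^j$ has volume at most $Br$. A maximal $r$-separated subset of $Z^j$ thus has at most $Br^{1-p}$ points. Take the open balls of radius $3r$ around them. Every point outside these balls has distance at least $2r$ from $Z^j$.

These balls contribute at most $BN^{-\kappa\delta}$ to $\sum_ir_i^{p-1+\delta}$, which is summable over the powers of two. Choose $N_j$ so that the sum over $N\ge N_j$ is at most $2^{-j}\delta$. □

## 3. Envelope Theorems of All Orders

We first study values and policies for a class of problems that need not be convex. Section 3.2 derives the envelope theorem for MSLPs, and Section 3.3 applies it to computed solutions.

### 3.1. Values and Policies of General Multi-Stage Problems

Let $\Theta\subseteq\mathbb R^p$ be open. The randomness consists of *innovations* $\omega=(\omega_1,\dots,\omega_T)\in\mathbb R^M$, where each $\omega_t$ is a vector and all coordinates of $\omega$ are independent and standard. We write $\omega^t=(\omega_1,\dots,\omega_t)$, and likewise for other sequences. The $L^q$ norm is denoted by $\|\cdot\|_q$.

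A map $\mathcal D:\Theta\times\mathbb R^M\to\mathbb R^n$ is *admissible* if it is $C^\infty$ and each of its partial derivatives, including $\mathcal D$ itself, is bounded by $Ce^{C|\omega|}$. The constant may depend on the derivative. Our results are local, so $\Theta$ may be shrunk to obtain these bounds. Admissible maps describe finite scenario trees, Gaussian autoregressive processes, and their exponentials. The resulting data need not be Markovian or have a density.

Let $X_1,\dots,X_T$ be nonempty compact semi-algebraic sets with product $X$. A *policy* is a sequence of Borel maps $x_t(\omega^t)\in X_t$, and $\mathcal X$ denotes the set of policies. Let $\Phi:X\times\mathbb R^n\to\mathbb R$ be continuous, semi-algebraic, and Lipschitz in its second argument uniformly in the first. For admissible $\mathcal D$, define the objective, the optimal value, and the *regret* by
$$
J(\theta,x)=\mathbb E\,\Phi(x,\mathcal D(\theta,\omega)),\qquad V(\theta)=\sup_{x\in\mathcal X}J(\theta,x),\qquad \rho(\theta,x)=V(\theta)-J(\theta,x). \tag{3}
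$$

We need a dynamic programming lemma for two players. Below, $\mathbb E_t$ integrates out $\omega_t$.

**LEMMA 4.** *Let $\pi(\vartheta,\omega,x,y)$, with $x,y\in X$ and a finite-dimensional parameter $\vartheta$, be almost simple and, for each $N$, uniformly continuous. Then*
$$
\Gamma(\vartheta)=\mathbb E_1\sup_{x_1}\inf_{y_1}\cdots\,\mathbb E_T\sup_{x_T}\inf_{y_T}\pi(\vartheta,\omega,x,y)
$$
*is almost simple. There are simple rules $\sigma_t(\vartheta,\omega^t,x^{t-1},y^{t-1})\in X_t$ and $\tau_t(\vartheta,\omega^t,x^t,y^{t-1})\in X_t$ such that, for all $\vartheta$ and all $x,y\in\mathcal X$,*
$$
\mathbb E\pi\ge\Gamma-\nu\ \text{ if }x_t=\sigma_t\text{ for all }t,\qquad
\mathbb E\pi\le\Gamma+\nu\ \text{ if }y_t=\tau_t\text{ for all }t .
$$

*Proof.* Put $\pi_T=\pi$ and $\pi_{t-1}=\mathbb E_t\sup_{x_t}\inf_{y_t}\pi_t$, so that $\pi_0=\Gamma$. All these functions are uniformly continuous, and they are almost simple by Theorem 1. Let $\sigma_t$ and $\tau_t$ be the selections from Theorem 1(3) for the supremum and the infimum.

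Since $x^{t-1}$ and $y^{t-1}$ are functions of $\omega^{t-1}$, independence gives $\mathbb E\pi_t\ge\mathbb E\pi_{t-1}-\nu$ when $x_t=\sigma_t$. Likewise, $\mathbb E\pi_t\le\mathbb E\pi_{t-1}+\nu$ when $y_t=\tau_t$. Sum over $t$. □

Fix a box $Q'\subset\Theta$, and let $\Pi$ be the projection onto it. We extend $J$, $V$, and $\rho$ from $Q'$ to $\mathbb R^p$ by composition with $\Pi$. The extended $V$ is bounded and Lipschitz. Let $\bar\omega$ be the projection of $\omega$ onto $[-R,R]^M$, and put
$$
f(\theta,\omega,x)=\Phi(x,\mathcal D(\Pi\theta,\bar\omega)).
$$
This function is uniformly continuous. It is almost simple by (2), Theorem 1, and the Lipschitz property of $\Phi$. Moreover, (2) gives
$$
|\mathbb Ef(\theta,\omega,x)-J(\theta,x)|\le\nu\qquad\text{for all }\theta\in\mathbb R^p,\ x\in\mathcal X. \tag{4}
$$
Lemma 4 with $\pi=f$ now shows that $V$ is almost simple. We fix a simple sequence $V_N$ with $|V-V_N|\le\nu$.

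The next lemma is the central step. Its exceptional set does not depend on the policy.

**LEMMA 5.** *For every $\eta>0$, there is a thin $Z\subseteq Q'$ with the following property. For all $\theta\in Q'\setminus Z$, all $\theta'\in Q'$ with $|\theta'-\theta|\le1/N$, and all $x\in\mathcal X$, there is $y\in\mathcal X$ such that*
$$
N^{-1}\|x-y\|_1+\rho(\theta',y)\le2\rho(\theta,x)+N^{-2+\eta}. \tag{5}
$$

*Proof.* Put $\Delta=1/N$. For $e$ in the closed unit ball of $\mathbb R^p$, apply Lemma 4 with $\vartheta=(\theta,e)$ and
$$
\pi=\Delta|x-y|+\big[V(\theta+\Delta e)-f(\theta+\Delta e,\omega,y)\big]-2\big[V(\theta)-f(\theta,\omega,x)\big].
$$
By Theorem 1(3), $\Psi(\theta)=\sup_e\Gamma(\theta,e)$ is almost simple and is attained up to $\nu$ by a simple map $e(\theta)$.

Given $\theta$, $e$, and $x\in\mathcal X$, the rules $\tau_t$ generate a policy $y$. By (4), it satisfies
$$
\Delta\|x-y\|_1+\rho(\theta+\Delta e,y)\le2\rho(\theta,x)+\Psi(\theta)+\nu. \tag{6}
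$$
It remains to bound $\Psi$ outside a thin set.

Write $\theta^+=\theta+\Delta e(\theta)$. Define a family of policies by recursion on $t$, simultaneously for all $\theta\in\mathbb R^p$:
$$
z_t(\theta,\omega^t)=\sigma_t\big(\theta,e(\theta),\omega^t,\ z^{t-1}(\theta,\omega^{t-1}),\ z^{t-1}(\theta^+,\omega^{t-1})\big). \tag{7}
$$
The right-hand side involves only earlier stages, so $z$ is well defined. Since $T$ is fixed, $z$ is simple by (F1).

For each $\theta$, the policy $z(\theta,\cdot)$ follows the rules $\sigma_t$ against the opponent $z(\theta^+,\cdot)$. Put $r(\theta)=\rho(\theta,z(\theta,\cdot))$. Lemma 4 and (4) give
$$
\Psi(\theta)\le\Delta\,\|z(\theta,\cdot)-z(\theta^+,\cdot)\|_1+r(\theta^+)-2r(\theta)+\nu. \tag{8}
$$

The function $r$ is nonnegative, and it is almost simple by (4) and Theorem 1. Hence $\sqrt r$ differs negligibly from a simple function $g$, namely the square root of the positive part of a simple approximation of $r$. It follows that
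$$
r(\theta^+)\le\big(\sqrt{r(\theta)}+\operatorname{osc}_\Delta g(\theta)+\nu\big)^2\le2r(\theta)+4\big(\operatorname{osc}_\Delta g(\theta)\big)^2+\nu .
$$
Define $A(\theta)=\mathbb E[\operatorname{osc}_\Delta z(\cdot,\omega)(\theta)]+\operatorname{osc}_\Delta g(\theta)$. Then (8) yields
$$
\Psi\le\Delta A+4A^2+\nu .
$$

The maps $z(\cdot,\omega)$ are simple with bounds independent of $\omega$. Lemma 3(1) and Fubini's theorem give $\int_{Q'}A\le B\Delta$. Thus $A\le\Delta N^{\eta/3}$ outside a subset of $Q'$ of volume at most $BN^{-\eta/3}$. Wherever this holds, $\Psi\le6N^{-2+2\eta/3}$.

Let $\tilde\Psi$ be a simple approximation of $\Psi$, and set
$$
Z=\{\theta\in Q':\tilde\Psi(\theta)>\tfrac12N^{-2+\eta}\}.
$$
This set is simple, and its volume is at most $BN^{-\eta/3}$ for large $N$. Outside $Z$, (6) implies (5). □

We now combine all scales. For a nonempty compact set $F$, let $d_F(\theta)$ be the distance from $\theta$ to $F$.

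**THEOREM 2.** *Consider problem (3) under the assumptions of this subsection. Let $Q\subset\Theta$ be a box, and let $\delta\in(0,1)$. There are a nonempty compact set $F\subseteq Q$ and a function $U\in C^\infty(\mathbb R^p)$ such that $Q\setminus F$ is covered by balls with $\sum_ir_i^{p-1+\delta}\le\delta$, and the following holds. For every integer $k\ge1$ and every $\beta\in(0,1)$, there is a constant $C$ such that:*

1. *$|V(\theta)-U(\theta)|\le C\,d_F(\theta)^k$ for all $\theta\in Q$.*
2. *For all $\theta,\theta'\in Q$ and $x\in\mathcal X$, there is $y\in\mathcal X$ with*
$$
\|x-y\|_1+\rho(\theta',y)^{1/2}\le C\big(|\theta-\theta'|+\rho(\theta,x)^{1/2}+d_F(\theta)^k\big)^\beta. \tag{9}
$$

*Proof.* Choose $Q'$ above so that its interior contains $Q$. For each $j\ge1$, let $Z^j\subseteq Q'$ be the union of two thin sets: the set from Lemma 3(2) for $V_N$ and order $j$, and the set from Lemma 5 for $\eta=1/j$.

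Let $F$ be $Q$ minus the balls of Lemma 3(3). Decreasing $\delta$ only strengthens the covering property, so we may assume that the balls have total volume less than that of $Q$. Then $F$ is nonempty. After increasing the thresholds $N_j$, we have the following property.

**(P$_j$)** If $N\ge N_j$ and $d_F(\theta)\le N^{-1/j}$, then $\theta\in Q'\setminus Z^j_N$. In particular, $V_N$ is $C^j$ near $\theta$, its derivatives up to order $j$ at $\theta$ are bounded by $N$, and (5) is available at $\theta$ with $\eta=1/j$.

We begin with part 2. Choose $j\ge k$ with $1-1/j\ge\beta$, and let $s$ be the sum in parentheses in (9). If $s=0$ or $s>1/N_j$, take $y=x$ and use the boundedness of $\rho$. Otherwise, choose $N\ge N_j$ with $1/(2N)<s\le1/N$. Then $d_F(\theta)\le N^{-1/j}$, and (5) gives
$$
\|x-y\|_1\le3N^{-1+1/j},\qquad \rho(\theta',y)\le3N^{-2+1/j}.
$$
This proves (9).

For part 1, fix $k\ge1$ and $\theta_0\in F$. All estimates below are uniform in $\theta_0$. Let $P_N$ be the Taylor polynomial of degree $k$ of $V_N$ at $\theta_0$. By (P$_{k+1}$), on the ball of radius $r\le1/N$ around $\theta_0$,
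$$
|V-P_N|\le\nu+CNr^{k+1}. \tag{10}
$$
The same bound holds for $P_{2N}$. By equivalence of norms on polynomials of degree at most $k$, the coefficients of $P_{2N}-P_N$ at $\theta_0$ are bounded by $C(\nu r^{-k}+Nr)$. Taking $r=N^{-a}$ with $a$ arbitrarily large shows that these coefficients are negligible.

Thus $P_N$ converges to a polynomial $P^k_{\theta_0}$, with negligible error in the coefficients. The limiting coefficients are bounded on $F$. They do not depend on $k$, since they are limits of Taylor coefficients of $V_N$.

For $\theta\ne\theta_0$ near $\theta_0$, put $r=|\theta-\theta_0|$ and choose $N$ with $1/(2N)<r\le1/N$. Use (10) with $k+1$ in place of $k$, replace $P_N$ by its limit, and drop the terms of degree $k+1$. This gives
$$
|V(\theta)-P^k_{\theta_0}(\theta)|\le C|\theta-\theta_0|^{k+1}. \tag{11}
$$
By continuity and boundedness, (11) extends to all $\theta$ in any fixed bounded set.

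Now let $\theta_0,\theta_1\in F$ have distance $r>0$. By (11), $|P^k_{\theta_0}-P^k_{\theta_1}|\le Cr^{k+1}$ on the ball of radius $r$ around $\theta_1$. Hence
$$
|\partial^\mu(P^k_{\theta_0}-P^k_{\theta_1})(\theta_1)|\le Cr^{k+1-|\mu|}\qquad(|\mu|\le k).
$$
The extension theorem of Whitney (1934) states that these inequalities, for all $k$, imply the existence of $U\in C^\infty(\mathbb R^p)$ with Taylor polynomials $P^k_{\theta_0}$ at every $\theta_0\in F$. Part 1 follows from (11) and Taylor's theorem for $U$, applied at a point of $F$ nearest to $\theta$. □

### 3.2. The Envelope Theorem for MSLPs

We now consider the problem
$$
V(\theta)=\sup_{x\in\mathcal X}\Big\{\mathbb E\sum_{t=1}^T\langle c_t,x_t\rangle\ :\ h_t-T_tx_{t-1}-W_tx_t\in K_t\ \text{ a.s.},\ t=1,\dots,T\Big\}. \tag{12}
$$
Each cone $K_t$ is a product of copies of $[0,\infty)$ and $\{0\}$, so both inequalities and equations are allowed. The initial state is absorbed in $h_1$, and $x_0=0$. We make three assumptions.

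**(A1)** The data $(c_t,h_t,T_t,W_t)$ are admissible and depend only on $(\theta,\omega^t)$.

**(A2)** Each $X_t$ is a fixed nonempty compact convex polytope.

**(A3)** There is $\zeta>0$ with the following property. Let $\theta\in\Theta$, let $\omega^t$ lie in the support of its law, and let $x^{t-1}\in X_1\times\dots\times X_{t-1}$ satisfy the constraints of the stages before $t$. Then, for every $u$ with $|u|\le\zeta$, some $x_t\in X_t$ satisfies $h_t+u-T_tx_{t-1}-W_tx_t\in K_t$.

For $u=0$, (A3) is relatively complete recourse. For inequality constraints, it is a stage-wise Slater condition.

A *dual policy* is a sequence of Borel maps $\lambda_t(\omega^t)$ with values in the dual cones $K_t^*$ that belongs to $L^q$ for some $q>1$. Define the Lagrangian, the dual objective, and the envelope formula by
$$
L(\theta,x,\lambda)=\mathbb E\sum_{t=1}^T\big[\langle c_t,x_t\rangle+\langle\lambda_t,h_t-T_tx_{t-1}-W_tx_t\rangle\big],\qquad L^*(\theta,\lambda)=\sup_{x\in\mathcal X}L(\theta,x,\lambda),
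$$
$$
G_i(\theta,x,\lambda)=\mathbb E\sum_{t=1}^T\big[\langle\partial_ic_t,x_t\rangle+\langle\lambda_t,\partial_ih_t-(\partial_iT_t)x_{t-1}-(\partial_iW_t)x_t\rangle\big], \tag{13}
$$
where $\partial_i=\partial/\partial\theta_i$. The data and their derivatives have moments of all orders, so these quantities are finite and $G=\nabla_\theta L$.

To bring (12) into the form (3), we use an exact penalty. For a constant $a>0$, let $w_t$ be $a$ times the product of $\cosh(a\,\cdot)$ over all coordinates of $\omega^t$. Put
$$
v_t=\operatorname{dist}(h_t-T_tx_{t-1}-W_tx_t,K_t),\qquad J(\theta,x)=\mathbb E\sum_{t=1}^T\big[\langle c_t,x_t\rangle-w_tv_t\big]. \tag{14}
$$
Since $K_t$ is a cone, (14) has the form (3) with the admissible data $(c_t,w_th_t,w_tT_t,w_tW_t)_t$.

**LEMMA 6.** *Assume (A1)–(A3), and let $a$ be sufficiently large. For every $\theta\in\Theta$ and $x\in\mathcal X$, there is a policy $\tilde x$ that is feasible for (12) and satisfies*
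$$
\|\tilde x-x\|_1+J(\theta,x)\le J(\theta,\tilde x). \tag{15}
$$
*Consequently, $V=\sup_{\mathcal X}J$. Moreover, (12) has an optimal solution, and there is a dual policy with $|\lambda_t|\le w_t$ and $L^*(\theta,\lambda)=V(\theta)$.*

*Proof.* Recursively, let $\tilde x_t$ be the projection of $x_t$ onto the stage-$t$ feasible set determined by $\tilde x_{t-1}$. This set is nonempty by (A3). The projection is a semi-algebraic function of the data and the decisions, so it is Borel.

Let $b$ be a shortest vector with $h_t+b-T_t\tilde x_{t-1}-W_tx_t\in K_t$. If $b\ne0$, apply (A3) with $u=-\zeta b/|b|$ to obtain a point $x'_t$. Then $(\zeta x_t+|b|x'_t)/(\zeta+|b|)$ is feasible. Therefore
$$
|\tilde x_t-x_t|\le\frac{\operatorname{diam}X_t}{\zeta}\,|b|\le\frac{\operatorname{diam}X_t}{\zeta}\big(v_t+\|T_t\|\,|\tilde x_{t-1}-x_{t-1}|\big).
$$
With $c=(c_1,\dots,c_T)$, (A1) gives $(1+|c|)\,|\tilde x-x|\le Ce^{C|\omega|}\sum_tv_t$. For large $a$, we have $\mathbb E[Ce^{C|\omega|}\mid\omega^t]\le w_t$ for all $t$. Taking expectations proves (15).

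Finally, $J(\theta,x)$ is the minimum of $L(\theta,x,\lambda)$ over the dual policies with $|\lambda_t|\le w_t$. This set and $\mathcal X$ are convex and weakly compact in $L^2$, and $L$ is affine and weakly continuous in each argument separately. The minimax theorem (Sion 1958) gives a saddle point. By (15), its primal component is feasible. □

We fix such an $a$ and define
$$
\operatorname{gap}(\theta,x,\lambda)=L^*(\theta,\lambda)-J(\theta,x).
$$
For feasible $x$, this is the ordinary duality gap. By weak duality, $\operatorname{gap}(\theta,x,\lambda)\ge\rho(\theta,x)\ge0$ for all $x\in\mathcal X$.

**THEOREM 3.** *Assume (A1)–(A3). Let $Q\subset\Theta$ be a box, and let $\delta\in(0,1)$. There are $F$ and $U$ with all the properties in Theorem 2 for which the following also holds. For every integer $k\ge1$, every $q\in(1,\infty]$, and every $0<\alpha<\frac12(1-1/q)$, there is a constant $C$ such that*
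$$
|G(\theta,x,\lambda)-\nabla U(\theta)|\le C\,(1+\|\lambda\|_q)\big(\operatorname{gap}(\theta,x,\lambda)^\alpha+d_F(\theta)^k\big) \tag{16}
$$
*for all $\theta\in Q$, all $x\in\mathcal X$, and all dual policies $\lambda\in L^q$.*

*Proof.* Apply Theorem 2 to a box $Q_1\subset\Theta$ that contains the $\Delta_0$-neighborhood of $Q$ for some $\Delta_0\in(0,1)$. Decrease $\delta$ if necessary so that $F$ meets $Q$. At the end, we replace $F$ by $F\cap Q$. This only increases $d_F$ and so preserves all inequalities.

Choose $\gamma\in(0,1-1/q)$ and $\beta\in(0,1)$ with $\beta\gamma\ge2\alpha$ and $2\beta-1\ge2\alpha$. Choose an integer $j\ge k/(2\alpha)$, and put
$$
\Lambda=1+\|\lambda\|_q,\qquad s=\operatorname{gap}(\theta,x,\lambda)^{1/2}+d_F(\theta)^j .
$$
It suffices to show that $|G-\nabla U|\le C\Lambda s^{2\alpha}$. Since $|G|\le C\Lambda$, we may assume that $s<\Delta_0$.

Take $\Delta\in(s,\Delta_0)$ and a unit vector $e$, and set $\theta'=\theta+\Delta e$. By (9), there is a policy $y$ with
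$$
\|x-y\|_1\le C\Delta^\beta,\qquad \rho(\theta',y)\le C\Delta^{2\beta}.
$$
The repair in Lemma 6 moves $y$ by at most $\rho(\theta',y)$ and does not increase its regret. We may therefore assume that $y$ is feasible at $\theta'$.

Feasibility and Taylor's theorem for the data give
$$
V(\theta')-C\Delta^{2\beta}\le L(\theta',y,\lambda)\le L(\theta,y,\lambda)+\Delta\langle e,G(\theta,y,\lambda)\rangle+C\Lambda\Delta^2. \tag{17}
$$
We estimate the terms in (17) in turn. First,
$$
L(\theta,y,\lambda)\le L^*(\theta,\lambda)\le V(\theta)+\Delta^2.
$$
Second, apply Hölder's inequality with the exponents $q$, $1/\gamma$, and $(1-1/q-\gamma)^{-1}$. Since the policies are bounded,
$$
|G(\theta,y,\lambda)-G(\theta,x,\lambda)|\le C\,\mathbb E\big[(1+|\lambda|)\,|x-y|\,e^{C|\omega|}\big]\le C\Lambda\|x-y\|_1^\gamma\le C\Lambda\Delta^{\beta\gamma}.
$$
Third, $d_F(\theta)$ and $d_F(\theta')$ are at most $2\Delta^{1/j}$. Theorem 2(1) with exponent $2j$ gives
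$$
V(\theta')-V(\theta)\ge\Delta\langle e,\nabla U(\theta)\rangle-C\Delta^2 .
$$
Substituting these estimates into (17) and dividing by $\Delta$, we find
$$
\langle e,\nabla U(\theta)-G(\theta,x,\lambda)\rangle\le C\Lambda\big(\Delta^{2\beta-1}+\Delta^{\beta\gamma}+\Delta\big)\le C\Lambda\Delta^{2\alpha}.
$$
Take the supremum over $e$ and let $\Delta$ decrease to $s$. □

**COROLLARY 1.** *Assume (A1)–(A3). There is a set $E\subset\Theta$ of Hausdorff dimension at most $p-1$ with the following property. For each $\theta_0\in\Theta\setminus E$, there is $U\in C^\infty(\mathbb R^p)$ such that Theorem 2(1), (9), and (16) hold near $\theta_0$ with $|\theta-\theta_0|$ in place of $d_F(\theta)$.*

*Proof.* Cover $\Theta$ by the interiors of countably many boxes $Q\subset\Theta$. For each box, let $F_n$ be the set obtained with $\delta=1/n$, $n\ge2$. The set $Q\setminus\bigcup_nF_n$ has $s$-dimensional Hausdorff measure zero for every $s>p-1$. Let $E$ be the union of these sets. A point $\theta_0\notin E$ lies in the interior of one of the boxes and in one of its sets $F_n$, and $d_{F_n}(\theta)\le|\theta-\theta_0|$. □

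We call the parameters outside $E$ *regular*. Almost every parameter is regular, and for a scalar parameter the exceptional set has dimension zero.

At a regular $\theta_0$, the derivatives of $U$ are determined by $V$, and we call them the derivatives of $V$ at $\theta_0$. The first is the ordinary gradient. By (16), it equals $G(\theta_0,x,\lambda)$ for *every* optimal pair.

For second derivatives, choose an optimal pair at each $\theta$ near $\theta_0$, with multipliers bounded in some $L^q$, $q>1$. Such a choice exists by Lemma 6 and need not be continuous. Nevertheless, the resulting map $\theta\mapsto G$ is differentiable at $\theta_0$, and its Jacobian is the Hessian of $V$. Its higher Taylor coefficients give the higher derivatives of $V$.

### 3.3. Derivatives from Lattices and SDDP

In computations, the randomness is replaced by a finite process. We consider any finitely valued process of the form $\hat\xi_t=\phi_t(\hat\xi^{t-1},\omega_t)$ with Borel maps $\phi_t$. This includes trees obtained by rounding the innovations and lattices obtained by recursively rounding a Markov state.

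Fix $\theta$, and let $\mathcal D$ now denote the data of (12). The *discretized problem* has data $\hat{\mathcal D}_t(\hat\xi^t)$ and policies that depend on $\hat\xi^t$. These are also policies for (12), so (13) can be evaluated for them by sampling the original process.

**COROLLARY 2.** *Assume (A1)–(A3). Let $\theta$ be regular, let $q\in[2,\infty]$, and let $0<\alpha<\frac12(1-1/q)$. Let $x$ be a feasible policy and $\lambda$ a dual policy of a discretized problem, with duality gap $\varepsilon$ in that problem. Then*
$$
|G(\theta,x,\lambda)-\nabla V(\theta)|\le C\,(1+\|\lambda\|_q)^2\big(\varepsilon+\|\hat{\mathcal D}-\mathcal D\|_2\big)^\alpha ,
$$
*where $C$ depends neither on the discretization nor on $(x,\lambda)$.*

*Proof.* Put $\Lambda=1+\|\lambda\|_q$ and $\varepsilon'=\|\hat{\mathcal D}-\mathcal D\|_2$. Let $\hat L$ be the Lagrangian with data $\hat{\mathcal D}$. For every $y\in\mathcal X$,
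$$
L(\theta,y,\lambda)\le\hat L(y,\lambda)+C\Lambda\varepsilon'=\hat L(\mathbb E[y\mid\hat\xi^T],\lambda)+C\Lambda\varepsilon'.
$$
The vector $\hat\xi^T$ is a function of $\hat\xi^t$ and of innovations that are independent of $\omega^t$. Hence $\mathbb E[y_t\mid\hat\xi^T]=\mathbb E[y_t\mid\hat\xi^t]\in X_t$, and these conditional expectations form a policy of the discretized problem. Thus $L^*(\theta,\lambda)$ exceeds the discretized dual objective by at most $C\Lambda\varepsilon'$.

For the policy $x$, we have $v_t\le C|\hat{\mathcal D}-\mathcal D|$. Therefore $J(\theta,x)$ differs from the discretized objective by at most $C\varepsilon'$. It follows that $\operatorname{gap}(\theta,x,\lambda)\le\varepsilon+C\Lambda\varepsilon'$, and Corollary 1 applies. □

SDDP supplies such a pair through the familiar interpretation of cuts as dual solutions. At each successor node, the backward pass computes multipliers $\lambda_t$ for the constraints and convex weights on the cuts of the next stage. Attach to the new cut the dual policy that uses $\lambda_t$ in stage $t$ and thereafter the weighted average of the dual policies attached to those cuts.

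The supremum of the remaining Lagrangian terms is convex in the dual policy. By induction, each cut therefore majorizes this supremum for its own dual policy. If all cuts are generated in this way, the first-stage bound is at least the dual objective of the resulting $\lambda$. With $x$ the forward policy, $\varepsilon$ is then at most the difference between the SDDP bound and the expected reward of $x$. Example 4 shows that the multipliers of the forward pass cannot be used instead without checking their gap.

Higher derivatives require only a fixed number of approximate solves.

**COROLLARY 3.** *Assume (A1)–(A3). Let $\theta_0$ be regular, let $1\le n<k$, and let $q,\alpha$ be as in Theorem 3. For small $\varepsilon>0$, consider tensor-product polynomial interpolation on the grid $\theta_0+\varepsilon^{1/k}\{0,\dots,k-1\}^p$.*

1. *Interpolating values of $V$ that are accurate to $\varepsilon$ gives its derivatives of order $n$ at $\theta_0$ with error $O(\varepsilon^{1-n/k})$.*
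2. *Interpolating values of $G$ at pairs with gap at most $\varepsilon$ and uniformly bounded $\|\lambda\|_q$ gives these derivatives with error $O(\varepsilon^{\alpha-(n-1)/k})$.*

*Proof.* By Corollary 1, the values in part 1 differ by $O(\varepsilon)$ from those of the Taylor polynomial of degree $k-1$ of $U$. Interpolation reproduces this polynomial, and each differentiation amplifies errors by $O(\varepsilon^{-1/k})$. In part 2, the same argument applies to $\nabla U$, with errors $O(\varepsilon^\alpha)$ and $n-1$ differentiations. □

Since $k$ is arbitrary, passing from the gradient to a derivative of any fixed order costs an arbitrarily small amount in the exponent.

## 4. Examples

### 4.1. Newsvendor and Gas Storage Problems

Both case studies of Terça and Wozabal (2021) satisfy our assumptions after a reformulation.

In the newsvendor problem, sales $x_s$ are bounded above by the order $x_b$ and by a normal demand, which is affine in a standard normal $\omega$. Consider a small neighborhood of parameters for which the purchase price is positive and below the sales price. For a large constant $b$, write $x_s=bz\cosh\omega$ with $z\in[-1,1]$, and require $x_b\in[0,b]$. This does not change the optimal value. Assumptions (A1) and (A2) hold, and the choice $z=-1$ verifies (A3).

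In the gas storage problem, prices are exponentials of affine functions of Gaussian innovations, with coefficients that are smooth in the parameters. Thus (A1) holds locally. Measure the storage level as a fraction of capacity and bound the traded quantities, so that (A2) holds. Large bounds do not change the value when the efficiency is at most one. A small perturbation of the balance equation can be absorbed by a small purchase or sale at an unchanged level, which gives (A3). Our results therefore apply jointly to the price parameters, the capacity, and the efficiency, the last of which enters the matrix.

### 4.2. Limits of the Results

In the first two examples, $T=1$, $\Theta=(0,1)$, and the decision $x\in[0,1]$ is taken after observing a uniform $\omega\in[0,1]$. There are no further constraints, and (A1)–(A3) hold.

**Example 1 (the threshold $1/2$).** For the reward $(\theta-\omega)x$, we have $V(\theta)=\theta^2/2$. For small $s>0$, the policy $x=\mathbf 1\{\omega\le\theta+s\}$ has gap $s^2/2$ and $G=\theta+s$. Hence no exponent $\alpha>1/2$ is possible at any parameter.

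Moreover, the scenario value $\max(\theta-\omega,0)$ has second derivative zero almost surely, whereas $V''=1$. Second derivatives therefore cannot in general be obtained by averaging scenario-wise second derivatives.

**Example 2 (the exceptional set).** Let $(q_j)$ enumerate the rationals in $(0,1)$. Choose nonzero smooth functions $\varphi_j\ge0$ with disjoint supports in $(0,1)$ and $\|\varphi_j\|_{C^j}\le2^{-j}$. For the smooth reward $x\sum_j\varphi_j(\omega)(\theta-q_j)$,
$$
V(\theta)=\sum_jb_j\max(\theta-q_j,0),\qquad b_j=\int\varphi_j>0 .
$$
This function has a kink at every rational, so it is not $C^1$ on any interval.

If $|\theta-q_j|<b_j/j$ and $s=2b_j/j$, then, for large $j$,
$$
V(\theta+s)+V(\theta-s)-2V(\theta)\ge b_js/2=js^2/4 .
$$
The points for which this happens for infinitely many $j$ form a dense $G_\delta$ set, which is uncountable. At none of them does $V$ have a second-order expansion. Adding $p-1$ parameters that do not affect the data gives an exceptional set whose $(p-1)$-dimensional measure is not even $\sigma$-finite. Thus the dimension in Corollary 1 is optimal, and Taylor expansions cannot be replaced by smoothness on an open set.

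**Example 3 (the margin in (A3)).** Let $g\ge0$ be smooth and vanish exactly on a Cantor set of positive measure. The problem
$$
\max\{x:g(\theta)x\le0,\ 0\le x\le1\}
$$
is always feasible. Its value is the indicator function of the Cantor set, which is discontinuous on a set of positive measure. Hence relatively complete recourse alone is insufficient.

Irrelevant variables and constraints can be added to make the data injective in $\theta$. The finiteness assertion in Theorem 2 of Terça and Wozabal (2021, preprint numbering) therefore needs an additional hypothesis. We have not used that theorem.

**Example 4 (stage-wise multipliers).** For $\theta\in(0,1)$, maximize $x_1-2x_2$ over $x_1\in[0,1]$ and $x_2\in[0,2]$, subject to the second-stage constraint $x_1-x_2\le\theta$. Assumptions (A1)–(A3) hold, the solution is $(\theta,0)$, and $V'=1$.

At $x_1=\theta$, every $\lambda\in[0,2]$ is an optimal multiplier of the second-stage problem, and $G=\lambda$. Only $\lambda=1$ has gap zero for the whole problem. Stage-wise optimal multipliers can thus give a wrong derivative at every parameter, even with exact value functions.

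## 5. Conclusion

For MSLPs that satisfy (A1)–(A3), and outside a parameter set of codimension at least one, the optimal value has derivatives of all orders in the sense of Taylor expansions. For multipliers bounded in a sufficiently high moment, the duality gap controls the error of the envelope formula with every exponent below $1/2$. This gives convergence rates for sensitivities computed from discretized and approximately solved problems. The expansion of the value and the stability of policies also hold for the non-convex problems of Section 3.1.

Three questions remain. We do not know whether the exponent $1/2$ itself is attained for almost all parameters. Our constants are not explicit and may grow very quickly with the horizon and the dimensions, so useful numerical bounds will require more structure. Finally, our method for higher derivatives uses solutions at several nearby parameters, and it would be valuable to know when a single solve suffices.
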